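\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{One Change of Measure for Differentially Private Model Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted average of privately trained models can meet a new privacy target without further training. Yin, Zaheer and Li proved that, for independent full-batch DP-SGD runs, the R\'enyi and hockey-stick divergences of this average are bounded by those of a Gaussian mechanism, both per step and after composition. We give a half-page proof of a single inequality that contains all of these bounds, with the same assumptions and constants. We shift the noise of one run so that the two merged trajectories coincide, and add one unused coordinate so that the shift has constant length. The true likelihood ratio is then a conditional expectation of an exactly lognormal variable, and Jensen's inequality finishes the proof. No composition theorem, joint convexity argument, or differentiation of privacy profiles is needed.
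\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{dwork2006} limits what a trained model can reveal about one record. The required level of privacy may change after training, and retraining is expensive. \citet{yin2026} therefore proposed merging models that already exist, by random selection or by linear combination (LC).

Their bounds for random selection and for joint release follow directly from convexity and post-processing. Their main technical result, and the subject of this paper, is the accountant for LC under DP-SGD \citep[Theorems 6.2 and 6.3, Corollary 6.4]{yin2026}. The difficulty is that the merged parameter does not determine the individual models. Given the visible past, the next update is therefore an unknown mixture of Gaussians. The existing proof compares each pair of mixtures with a Gaussian pair, and then shows that these comparisons compose. This raises a question: \textit{can the whole run be compared with one Gaussian directly, without analyzing a mixture or composing anything?}

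It can, if one works with the injected noise, whose law is known, in place of the output.
\begin{itemize}[leftmargin=*]
\item We bound every convex function of the LC likelihood ratio by its Gaussian counterpart (Theorem~\ref{thm:main}). The proof uses one change of variables twice and Jensen's inequality once.
\item We recover the full accountant of \citet{yin2026} by choosing three convex functions (Corollary~\ref{cor:lc}). The per-step and composed bounds are instances of the same inequality.
\item We show that sensitivity must be measured across different model states, as it is in the original proof (Proposition~\ref{prop:states}).
\end{itemize}

\section{Related Work and Preliminaries}\label{sec:related}

\textbf{Gaussian Composition.}
Adaptive composition theorems are known for R\'enyi DP~\citep{mironov2017}, Gaussian DP~\citep{dong2022} and dominating pairs~\citep{zhu2022}. \citet[Theorem F.7]{koskela2021} show that adaptivity does not change the privacy loss distribution of Gaussian mechanisms whose sensitivity is attained exactly. \citet{smith2022} handle adaptively chosen budgets with an online simulator. \citet{koskela2023} handle them with a supermartingale that charges the unspent budget to a fictitious Gaussian mechanism. Our extra coordinate is a version of that device.

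\textbf{Shifting the Noise.}
Altering the noise of one execution to reproduce the output of another is called randomness alignment in the privacy literature~\citep{zhang2017}. In probability it is called coupling by change of measure~\citep{arnaudon2006}. \citet{bok2024} combine related couplings with a composition theorem to analyze noisy gradient descent. Our change of variables is the discrete form of Girsanov's formula~\citep{girsanov1960}, and we recognize a Gaussian from its exponential moments as in L\'evy's characterization of Brownian motion. None of these ideas is ours. Our contribution is to combine them into a direct proof for the merged process.

\textbf{Differential Privacy.}
Let $P$ and $Q$ be the output laws of a mechanism on datasets $D$ and $D'$ that differ in one record. R\'enyi DP (RDP) bounds the divergence $\mathcal D_\alpha(P\|Q)$ for $\alpha>1$. Accounting by privacy loss distributions (PLD) bounds $\mathcal H_\varepsilon(P,Q)=\sup_S\{P(S)-e^\varepsilon Q(S)\}$ in both directions, and a bound $\delta$ for all such datasets is $(\varepsilon,\delta)$-DP. When $r=dP/dQ$ exists, the definitions give
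\begin{equation}\label{eq:div}
e^{(\alpha-1)\mathcal D_\alpha(P\|Q)}=\E_Q[r^\alpha],\quad
\mathcal H_\varepsilon(P,Q)=\E_Q[(r-e^\varepsilon)_+],\quad
\mathcal H_\varepsilon(Q,P)=\E_Q[(1-e^\varepsilon r)_+].
\end{equation}
Each is the mean of a nonnegative convex function of $r$. All maps below are assumed measurable.

\section{Problem Formulation}\label{sec:setup}

We use the setting of \citet[Section 6.2]{yin2026}. For $i=1,\dots,N$ and $t=1,\dots,T$, model $i$ is updated in $\mathbb R^p$ by
\[
\theta_i^{(t)}=\theta_i^{(t-1)}-\eta_i^{(t)}\Big(\tilde g_i^{(t)}\big(D;\theta_i^{(t-1)}\big)+\sigma_i^{(t)}C_i^{(t)}Z_{t,i}\Big),
\qquad \|\tilde g_i^{(t)}\|\le C_i^{(t)},
\]
where the $Z_{t,i}$ are independent standard Gaussian vectors. Call $H^{(t)}=(\theta_1^{(t)},\dots,\theta_N^{(t)})$ the \emph{state}. The initial state is independent of the data and the noise. For weights $\lambda$ in the probability simplex, the merged model is $\theta^{(t)}=\sum_i\lambda_i\theta_i^{(t)}$.

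Fix neighbors $D,D'$, and let the sensitivities $\Delta_i^{(t)}$ satisfy
\begin{equation}\label{eq:sens}
\big\|\tilde g_i^{(t)}(D;x)-\tilde g_i^{(t)}(D';x')\big\|\le\Delta_i^{(t)}\qquad\text{for all }x,x'\in\mathbb R^p.
\end{equation}
Clipping always permits $\Delta_i^{(t)}=2C_i^{(t)}$, which is the value used in \citep[Appendices C.6 and C.7]{yin2026}. Put
\[
\Delta_t=\sum_i\lambda_i\eta_i^{(t)}\Delta_i^{(t)},\qquad
s_t^2=\sum_i\big(\lambda_i\eta_i^{(t)}\sigma_i^{(t)}C_i^{(t)}\big)^2 .
\]
We assume $s_t>0$, so that the bounds are defined. An individual model may still be noiseless, or may stop early by taking $\eta_i^{(t)}=0$.

Writing $Z_t=(Z_{t,1},\dots,Z_{t,N})$, the merged increment is
\begin{equation}\label{eq:inc}
\theta^{(t)}-\theta^{(t-1)}=b_t+A_tZ_t,\qquad
b_t=-\sum_i\lambda_i\eta_i^{(t)}\tilde g_i^{(t)},\qquad
A_tZ_t=-\sum_i\lambda_i\eta_i^{(t)}\sigma_i^{(t)}C_i^{(t)}Z_{t,i}.
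\end{equation}
We use only three facts about it. The drift $b_t$ is a function of the initial state and the earlier noise. The drifts under $D$ and $D'$, at any two states, are at most $\Delta_t$ apart. Finally, $A_tA_t^\top=s_t^2I$.

Let $P^{(t)}$ and $Q^{(t)}$ be the conditional laws of the increment under $D$ and $D'$, given the same value of the visible past. \citet{yin2026} condition on $\theta^{(t-1)}$, whereas adaptive composition usually conditions on $(\theta^{(0)},\dots,\theta^{(t-1)})$. These can differ, since the merged process need not be Markov. We cover both conventions.

\textbf{Necessity of Comparing Different States.}
For a single DP-SGD run, it is enough to require \eqref{eq:sens} when $x=x'$. For a merged run it is not.

\begin{proposition}[Equal-state sensitivity is insufficient]\label{prop:states}
There is an instance with $N=T=2$ and $p=1$ in which $\tilde g_i^{(2)}(D;x)=\tilde g_i^{(2)}(D';x)$ for all $i$ and $x$, but $P^{(2)}\ne Q^{(2)}$ at every value of $\theta^{(1)}$.
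\end{proposition}

The example is in Appendix~\ref{app:states}. With equal-state sensitivity, the accountant would charge nothing for the second step, although that step leaks information. The proposition only explains the hypothesis and is not used below.

\section{Privacy of Linear Combination}

We first state a bound for any process with the three properties above (Section~\ref{sec:general}). We then specialize it to RDP and PLD accounting (Section~\ref{sec:accounting}).

\subsection{A Gaussian Bound on the Likelihood Ratio}\label{sec:general}

In the following statement, $U$ holds any additional randomness, such as the initialization, and $\psi$ selects what is released.

\begin{theorem}[Gaussian comparison]\label{thm:main}
Let $Z=(Z_1,\dots,Z_T)$ consist of independent standard Gaussian vectors, and let $U$ be independent of $Z$. Define $X=(X_t)_{t\le T}$ and $X'=(X'_t)_{t\le T}$ by
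\[
X_t(u,z)=b_t(u,z_{<t})+A_tz_t,\qquad X'_t(u,z)=b'_t(u,z_{<t})+A_tz_t .
\]
Assume that $A_tA_t^\top=s_t^2I$ with $s_t>0$, and that $\|b_t(u,z_{<t})-b'_t(u,z'_{<t})\|\le\Delta_t$ for all $u,z,z'$. For any map $\psi$, let $P$ and $Q$ be the laws of $\psi(U,X(U,Z))$ and $\psi(U,X'(U,Z))$. Then $dP/dQ$ exists and is positive, and every convex $f:(0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{eq:main}
\E_Q\Big[f\Big(\frac{dP}{dQ}\Big)\Big]\le\E\big[f(e^{\Lambda})\big],
\qquad \Lambda\sim\mathcal N\Big(-\frac{\mu^2}{2},\,\mu^2\Big),\quad \mu^2=\sum_{t=1}^T\frac{\Delta_t^2}{s_t^2}.
\end{equation}
\end{theorem}

The proof (Appendix~\ref{app:main}) constructs an output $Y\sim Q$ and the variable $\Lambda$ on one probability space so that
\[
\frac{dP}{dQ}(Y)=\E\big[e^\Lambda\mid Y\big].
\]
Thus $\Lambda$ is the exact privacy loss for a better-informed observer, and the actual observer sees an average of its exponential.

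\subsection{RDP and PLD Accounting under DP-SGD}\label{sec:accounting}

The surrogate privacy loss of \citet{yin2026} is the log density ratio of $\mathcal N(\Delta_t,s_t^2)$ to $\mathcal N(0,s_t^2)$, evaluated at independent $W_t\sim\mathcal N(0,s_t^2)$. That is,
\begin{equation}\label{eq:surrogate}
\tilde L^{(t)}=\frac{\Delta_tW_t}{s_t^2}-\frac{\Delta_t^2}{2s_t^2}\sim\mathcal N\Big(-\frac{\Delta_t^2}{2s_t^2},\frac{\Delta_t^2}{s_t^2}\Big),
\qquad
\tilde L=\sum_{t=1}^T\tilde L^{(t)}\sim\mathcal N\Big(-\frac{\mu^2}{2},\mu^2\Big).
\end{equation}
The real privacy loss is $L=\sum_tL^{(t)}$, where $L^{(t)}=\log(dP^{(t)}/dQ^{(t)})$ is evaluated along a path drawn from the successive kernels $Q^{(t)}$.

\begin{corollary}[The LC accountant of \citep{yin2026}]\label{cor:lc}
In the setting of Section~\ref{sec:setup}, under either conditioning convention, the following hold for all $\alpha>1$ and $\varepsilon\in\mathbb R$.

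\textbf{(1) Per-step RDP.} $\mathcal D_\alpha(P^{(t)}\|Q^{(t)})\le\alpha\Delta_t^2/(2s_t^2)$.

\textbf{(2) Per-step PLD.}
\[
\mathcal H_\varepsilon(P^{(t)},Q^{(t)})\le\E[(e^{\tilde L^{(t)}}-e^\varepsilon)_+],\qquad
\mathcal H_\varepsilon(Q^{(t)},P^{(t)})\le\E[(1-e^{\varepsilon+\tilde L^{(t)}})_+].
\]

\textbf{(3) Composed PLD.}
\[
\E[(e^{L}-e^\varepsilon)_+]\le\E[(e^{\tilde L}-e^\varepsilon)_+],\qquad
\E[(1-e^{\varepsilon+L})_+]\le\E[(1-e^{\varepsilon+\tilde L})_+].
\]

\textbf{(4) Released model.} Let $P,Q$ be the laws under $D,D'$ of $\theta^{(T)}$, or of the whole merged trajectory. Then $\mathcal D_\alpha(P\|Q)\le\alpha\mu^2/2$, and $\mathcal H_\varepsilon(P,Q)$ and $\mathcal H_\varepsilon(Q,P)$ are at most the respective right-hand sides in (3).
\end{corollary}

Parts (1), (2) and (3) are Theorem 6.2, Theorem 6.3 and Corollary 6.4 of \citep{yin2026}. Part (4) is the guarantee they are used to certify, and here it does not depend on them. Appendix~\ref{app:lc} gives the substitutions into Theorem~\ref{thm:main}.

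With $\Delta_i^{(t)}=2C_i^{(t)}$, parts (1)--(3) are sharp. For a unit vector $e$, take $\tilde g_i^{(t)}\equiv C_i^{(t)}e$ on $D$ and $\tilde g_i^{(t)}\equiv-C_i^{(t)}e$ on $D'$. The increments are then independent Gaussians whose means under $D$ and $D'$ are $\Delta_t$ apart, so equality holds.

\section{Comparison with Related Proofs}

\textbf{The Original Proof.}
The argument in \citep[Appendices C.6 and C.7]{yin2026} has four stages. It fixes a pair of states and reduces the resulting Gaussian pair to one dimension. It differentiates two integrals to show that the hockey-stick divergences grow with the distance between the means. It passes to mixtures by joint convexity, once for RDP and once for PLD. It then composes the steps, by a cited theorem for RDP and by an induction for PLD. In our proof, the shift keeps both states determined by the noise, so there is no mixture to estimate. The extra coordinate makes the distance exactly $\mu$, so there is no monotonicity to prove. The change of variables covers all steps at once, so there is nothing to compose. The saving is greatest for PLD, which takes up most of the original argument.

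\textbf{Proofs through General Composition.}
One can shorten the original text by citing the Gaussian dominating pair and a composition theorem \citep{dong2022,zhu2022,smith2022,koskela2023}. This keeps the mixture stage and moves the other stages into the references, where composition is proved by comparing trade-off functions or privacy profiles, by simulation, or by a supermartingale. Our proof imports no privacy result. It needs only Tonelli's theorem, uniqueness of moment generating functions, and conditional Jensen. It also applies the drift bound only to runs whose earlier increments agree. The same half page therefore proves the adaptive composition bound for ordinary Gaussian mechanisms, which the other route takes as an input.

\section{Conclusion, Limitation, and Future Directions}

The RDP and PLD guarantees for linear combination follow from one fact: the likelihood ratio is a conditional expectation of a lognormal variable. We have simplified the proof, and the numerical guarantee is unchanged. Like the original, it concerns full batches and relies on \eqref{eq:sens}. For a sum of $n$ gradients, each clipped to norm $C$, clipping alone gives \eqref{eq:sens} with $2nC$ rather than $2C$. It would be useful to find conditions on the loss that keep the two aligned states close, since they would shorten the shift. A sharp version for subsampled training is another natural goal.

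\appendix

\section{Complete Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Append to $Z$ an independent scalar $Z_{T+1}\sim\mathcal N(0,1)$, which $X$ and $X'$ ignore.

\textbf{Step 1: Change of variables.}
Let $v=(v_1,\dots,v_{T+1})$ have the same block sizes as $Z$, with each $v_t$ a function of $(U,Z_{<t})$. Then, for every $F\ge0$,
\begin{equation}\label{eq:shift}
\E\big[e^{\langle v,Z\rangle-\|v\|^2/2}\,F(U,Z-v)\big]=\E[F(U,Z)].
\end{equation}
Indeed, given $U=u$, the left side is $\int F(u,z-v)\,\phi(z-v)\,dz$, where $\phi$ is the standard Gaussian density. Substitute $w_t=z_t-v_t$ in the order $t=T+1,\dots,1$. Each substitution is a translation, because $v_t$ depends only on $u$ and $z_{<t}$. The result is $\int F(u,w)\,\phi(w)\,dw$.

\textbf{Step 2: The shift.}
For $t=1,\dots,T$, define recursively
\[
v_t=s_t^{-2}A_t^\top d_t,\qquad d_t=b_t\big(U,(Z-v)_{<t}\big)-b'_t(U,Z_{<t}).
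\]
Since $A_tA_t^\top=s_t^2I$, we have $A_tv_t=d_t$ and $\|v_t\|=\|d_t\|/s_t\le\Delta_t/s_t$. We may therefore set $v_{T+1}=\big(\mu^2-\sum_{t\le T}\|v_t\|^2\big)^{1/2}$, and we obtain
\begin{equation}\label{eq:align}
X(U,Z-v)=X'(U,Z),\qquad \|v\|=\mu .
\end{equation}

\textbf{Step 3: The exponent is Gaussian.}
Apply \eqref{eq:shift} with $F=1$ and the shift $av$, for $a\in\mathbb R$. Since $\|v\|=\mu$, it reads $\E[e^{a\langle v,Z\rangle}]=e^{a^2\mu^2/2}$. Hence $\Lambda:=\langle v,Z\rangle-\mu^2/2$ has law $\mathcal N(-\mu^2/2,\mu^2)$.

\textbf{Step 4: Jensen's inequality.}
Let $Y=\psi(U,X'(U,Z))$, so that $Y\sim Q$. For an event $S$, apply \eqref{eq:shift} with $F(u,z)=\mathbf 1_S\big(\psi(u,X(u,z))\big)$. By \eqref{eq:align}, it reads
\[
\E\big[e^\Lambda\mathbf 1_S(Y)\big]=P(S).
\]
Thus $dP/dQ$ exists and $\frac{dP}{dQ}(Y)=\E[e^\Lambda\mid Y]>0$. Conditional Jensen gives
\[
\E_Q\big[f(dP/dQ)\big]=\E\big[f(\E[e^\Lambda\mid Y])\big]\le\E\big[f(e^\Lambda)\big].\qedhere
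\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lc}}\label{app:lc}

\begin{proof}
By \eqref{eq:div} and \eqref{eq:surrogate}, every claim is \eqref{eq:main} with $f(r)$ equal to $r^\alpha$, $(r-e^\varepsilon)_+$ or $(1-e^\varepsilon r)_+$. For the first choice, note that $\E[e^{\alpha\Lambda}]=e^{\alpha(\alpha-1)\mu^2/2}$. It remains to name $U$ and $\psi$. In each case the increments are those of \eqref{eq:inc}, and the drift bound holds because \eqref{eq:sens} applies to any two states.

\textbf{Part (4).} Take $U=H^{(0)}$, and let $\psi$ sum the increments from $\theta^{(0)}$ to return the final model or the trajectory.

\textbf{Parts (1) and (2).} Fix a value $y$ of the visible past. Let $\kappa_{t,y}$ and $\kappa'_{t,y}$ be the conditional laws of $H^{(t-1)}$ under $D$ and $D'$. Since $Z_t$ is independent of all earlier states, $P^{(t)}$ and $Q^{(t)}$ are the laws of one increment started from $H\sim\kappa_{t,y}$ and from $H'\sim\kappa'_{t,y}$. Apply the theorem to this single step, with $U=(H,H')\sim\kappa_{t,y}\otimes\kappa'_{t,y}$ and with $\psi$ returning the increment.

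\textbf{Part (3).} Starting from the common law of $\theta^{(0)}$, the kernels $P^{(t)}$ and $Q^{(t)}$ generate two path laws. Conditional densities multiply, so the likelihood ratio of these laws is $e^L$. If we condition on the whole merged history, they are the trajectory laws of part (4).

If we condition on $\theta^{(t-1)}$ alone, they are the laws of the runs that redraw the state before step $t$, from $\kappa_{t,\theta^{(t-1)}}$ under $D$ and from $\kappa'_{t,\theta^{(t-1)}}$ under $D'$. Let $U$ consist of $\theta^{(0)}$ and $T$ independent uniform variables that drive these draws. Each drift is again a function of $(U,Z_{<t})$, so the theorem applies with $\psi$ returning the path.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:states}}\label{app:states}

\begin{proof}
Let the dataset be one record $d\in\{-1,1\}$. Start both models at $0$, take $\lambda=(\frac12,\frac12)$, and set every $\eta$, $\sigma$ and $C$ to $1$. With $c(x)=\max\{-1,\min\{x,1\}\}$, define
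\[
\tilde g_1^{(1)}=d,\qquad \tilde g_2^{(1)}=-d,\qquad \tilde g_1^{(2)}(x)=c(x),\qquad \tilde g_2^{(2)}=0 .
\]
The second-step gradient maps do not depend on $d$. After the first step,
\[
\theta^{(1)}=-\tfrac12(Z_{1,1}+Z_{1,2}),\qquad \theta_1^{(1)}=\theta^{(1)}-d+W,
\]
where $W=\frac12(Z_{1,2}-Z_{1,1})\sim\mathcal N(0,\frac12)$ is independent of $\theta^{(1)}$. Given $\theta^{(1)}=y$, the second increment therefore has mean $-\frac12\E[c(y-d+W)]$. The function $x\mapsto\E[c(x+W)]$ is strictly increasing, so this mean differs for $d=1$ and $d=-1$.
\end{proof}

\end{document}
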